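# A SHORT REGRET ANALYSIS OF THOMPSON SAMPLING WITH HIERARCHICAL PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the $\widetilde O(d^{3/2}\sqrt T)$ regret bound for DF-TSLB, a Thompson sampling algorithm for lexicographic linear bandits. Two observations shorten the existing analysis. **(i)** The sampling perturbation can be treated as additional reward noise, so one Gaussian integral controls the whole error of the sampled parameter. **(ii)** When the samples of a round are accurate, its regret is controlled by the width of the played arm, so the rounds need not be sorted by elimination stage. The algorithm and its parameters are unchanged, and no bandit lemma is imported. The bound improves by a factor of order $\sqrt{\log T}$. The proof also covers dimension one, where the confidence lemma of the existing proof fails. For the companion Gaussian algorithm DK-BULB, we give a short proof of its gap-dependent bound, with a necessary correction to the additive term.

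## 1 INTRODUCTION

In a lexicographic bandit, each pull returns $m$ rewards ranked by importance, and a lower-ranked objective serves only to break ties among the higher-ranked ones. Noisy observations cannot certify an exact tie. A learner that wants small regret in every objective must therefore compare arms up to a tolerance and control how errors pass down the ranking.

The paper *Multi-Objective Bandits with Hierarchical Preferences: A Thompson Sampling Approach* (Anonymous, n.d.), called the *source paper* below, does this with two algorithms. DK-BULB handles finitely many Gaussian arms. DF-TSLB, the Thompson sampling (TS) algorithm of the title, handles linear rewards on infinite and changing arm sets. Our main subject is the guarantee for DF-TSLB, which is Theorem 2 both there and here.

**Table 1: The two analyses of DF-TSLB.** The factors $\Lambda^i$ and $\gamma_T$ are defined in Sections 3 and 4.

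| Step | Source paper | This paper |
|---|---|---|
| Concentration | Two confidence ellipsoids, cited | One Gaussian integral, computed |
| Summation | Partition by stage, a cited bound for each part, recombination | One telescoping sum |
| Regret | $44\Lambda^i\gamma_T\log(T)\sqrt{dT}$ | $13\Lambda^i\gamma_T\sqrt{dT\log_2(T+1)}$ |

The contributions are the following.

- We prove Theorem 2 in a stronger form, for every $d\ge1$. The tools are the Gaussian integral, the Markov and Cauchy–Schwarz inequalities, and the determinant of a rank-one update.
- We prove the bound for DK-BULB by examining the second-to-last pull of each arm.
- We identify two errors in the source paper: its confidence lemma fails for $d=1$, and the additive term of its Theorem 1 can be too small. Appendix C gives counterexamples.

## 2 RELATED WORK

This section reviews the closest results and records the origin of the ideas we use.

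**Thompson Sampling Bandits.** Agrawal & Goyal (2013) and Abeille & Lazaric (2017) proved $\widetilde O(d^{3/2}\sqrt T)$ regret for single-objective linear TS. Both bound the estimation error and the sampling error separately, as does the source paper.

Our Gaussian integral is the method of mixtures (de la Peña et al., 2004), which Abbasi-Yadkori et al. (2011) applied to the estimation error. We apply it to the sum of the two errors. Viewing a Gaussian sample as an estimate from perturbed data is familiar from ensemble sampling (Lu & Van Roy, 2017). Charging the largest possible regret to inaccurate rounds is also standard (e.g., Rusmevichientong & Tsitsiklis, 2010), and Wu et al. (2020) count such rounds by Markov's inequality. Our telescoping sum is the elliptical potential argument (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

**Multi-Objective Bandits.** Lexicographic bandits were studied by Tekin & Turgay (2018) and Hüyük & Tekin (2021). The elimination rule used here is due to Xue et al. (2024), and Xue et al. (2025) treated the linear model. Our Lemma 1 is a condensed form of the known induction for this rule, which appears as Lemmas 2 and 6 of the source paper. We claim no new idea in that step. The stages of DF-TSLB resemble those of Auer (2002) and Chu et al. (2011).

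Recent papers combine the same rule with point estimates (Xue et al., 2026a;b) or study TS under Pareto regret (Park et al., 2025). They analyze different algorithms. The only earlier proof of Theorem 2 known to us is the one in the source paper.

## 3 PROBLEM SETTING

We use the two models of the source paper: multi-objective multi-armed bandits (MOMAB) and multi-objective stochastic linear bandits (MOSLB).

**Notation.** Write $[m]=\{1,\dots,m\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Superscripts $i,j$ index objectives, $\log$ is the natural logarithm, and $\delta\in(0,1)$. For a trade-off parameter $\lambda\ge0$, put
$$\Lambda^0=0,\qquad \Lambda^i=1+\lambda\Lambda^{i-1}=1+\lambda+\dots+\lambda^{i-1}.$$
This sequence is nondecreasing.

**MOMAB.** The arm set is $[K]$. The means $\mu^i(a)\sim\mathcal N(\theta^i_{0,a},\sigma_0^2)$ are drawn independently from a known prior. Playing $a_t$ reveals rewards $y_t^i$, $i\in[m]$, equal to $\mu^i(a_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

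**MOSLB.** Round $t$ offers a set $\mathcal A_t\subseteq\mathbb R^d$, which may be infinite and may depend on the past. The means are $\mu^i(x)=\langle\theta_*^i,x\rangle$, and playing $x_t$ reveals $y_t^i=\mu^i(x_t)+\eta_t^i$. For all $t$, $i$, $x\in\mathcal A_t$ and $u\in\mathbb R$, assume
$$\|x\|\le1,\qquad \|\theta_*^i\|\le B,\qquad \mathrm E\big[e^{u\eta_t^i}\mid\mathcal F_t\big]\le e^{u^2R^2/2}.\tag{1}$$
Here $R>0$, and $\mathcal F_t$ is the history up to and including the choice of $x_t$. The source paper displays only $x_t$ in the conditioning, but the confidence lemma it cites assumes this standard form. The noise may be dependent across objectives.

**Definition 1 (Optimal Arm and Regret)** *An available arm $x^*$ is optimal if its mean vector $(\mu^1(x^*),\dots,\mu^m(x^*))$ is largest in dictionary order. The gaps of an arm $x$ are $\Delta^i(x)=\mu^i(x^*)-\mu^i(x)$. The regret $R^i(T)$ is the sum of the $i$-th gaps of the arms played in rounds $1,\dots,T$.*

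In MOSLB we write $x_t^*$ and $\Delta_t^i$ to show the round. As in the source paper, optimal arms and the maxima required by the algorithms are taken to exist. The trade-off assumption in both models is
$$-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)\qquad\text{for every available }x\text{ and every }i\in[m].\tag{2}$$
An empty maximum is $0$, so the case $i=1$ holds by optimality.

## 4 ALGORITHMS

We recall the two algorithms of the source paper and state their guarantees. Both use lexicographic arm elimination. Given a set $\mathcal A$, scores $f=(f^1,\dots,f^m)$ and a tolerance $\varepsilon$, the procedure $\mathrm{LAE}(\mathcal A,f,\varepsilon)$ starts from $\mathcal A^0=\mathcal A$, computes
$$\mathcal A^i=\big\{x\in\mathcal A^{i-1}:\ f^i(z)-f^i(x)\le(4\Lambda^i-2)\varepsilon\ \text{ for all }z\in\mathcal A^{i-1}\big\}\tag{3}$$
for $i=1,\dots,m$, and returns $\mathcal A^m$.

### 4.1 Distribution-Known Method: DK-BULB

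Let $N_{t,a}$ count the pulls of arm $a$ before round $t$. The posterior of $\mu^i(a)$ is $\mathcal N(\hat\theta^i_{t,a},\hat\sigma_{t,a}^2)$, where
$$\hat\sigma_{t,a}^2=\frac{\sigma^2}{\sigma^2/\sigma_0^2+N_{t,a}},\qquad \hat\theta^i_{t,a}=\hat\sigma^2_{t,a}\Big(\sigma_0^{-2}\theta^i_{0,a}+\sigma^{-2}\sum_{\tau<t:\,a_\tau=a}y_\tau^i\Big).$$
Put $c_t(a)=\hat\sigma_{t,a}\sqrt{2\log(mKT/\delta)}$.

> **Algorithm 1 (DK-BULB).** Start with $\mathcal A_1=[K]$. In round $t$:
> 1. Choose $a_t\in\arg\max_{a\in\mathcal A_t}c_t(a)$.
> 2. With $f^i(a)=\hat\theta^i_{t,a}$, set $\mathcal A_{t+1}=\mathrm{LAE}(\mathcal A_t,f,c_t(a_t))$.
> 3. Play $a_t$.

**Theorem 1** *In the MOMAB model, let $\kappa=\max\{1,\,2-\sigma^2/\sigma_0^2\}$. With probability at least $1-\delta$, if the realized means satisfy (2), then DK-BULB satisfies, for all $i\in[m]$,*
$$R^i(T)\le\sum_{a:\,\Delta^i(a)>0}\left(\frac{32(\Lambda^i)^2\sigma^2\log(mKT/\delta)}{\Delta^i(a)}+\kappa\,\Delta^i(a)\right).$$

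**Remark 1** The source paper states this bound with $1$ in place of $\kappa$. The logarithmic terms are identical, and the statements coincide when $\sigma\ge\sigma_0$. For small $\sigma$, the version with coefficient $1$ is false (Appendix C).

### 4.2 Distribution-Free Method: DF-TSLB

Define the design matrix and the ridge estimates by
$$V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \hat\theta_t^i=V_t^{-1}\sum_{\tau<t}y_\tau^ix_\tau.$$
By (1), $I\preceq V_t\preceq tI$. We call $\|x\|_{V_t^{-1}}$ the *width* of $x$. With $\ell=\log(8dmT/\delta)$, the parameters are
$$\alpha_t=R\sqrt{d\log(16mtT/\delta)}+B,\qquad \beta_t=\alpha_t\sqrt{2d\ell},\qquad \gamma_t=\alpha_t+\beta_t.$$

> **Algorithm 2 (DF-TSLB).** In round $t$, draw $\tilde\theta_t^i\sim\mathcal N(\hat\theta_t^i,\alpha_t^2V_t^{-1})$ and put $f^i(x)=\langle\tilde\theta_t^i,x\rangle$ for each $i$. Start with $\mathcal A=\mathcal A_t$ and $s=1$. Apply the first case that fits, repeating until an arm is played:
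>
> **(i)** If all widths in $\mathcal A$ are at most $1/\sqrt T$, play any $x_t\in\mathrm{LAE}(\mathcal A,f,\gamma_t/\sqrt T)$.
>
> **(ii)** If some arm in $\mathcal A$ has width greater than $2^{-s}$, play such an arm as $x_t$.
>
> **(iii)** Otherwise, replace $\mathcal A$ by $\mathrm{LAE}(\mathcal A,f,\gamma_t2^{-s})$ and increase $s$ by one.

The loop stops at the latest when $2^{-s}\le1/\sqrt T$. The source paper chooses at random in case (i); our analysis allows any choice.

**Theorem 2** *Assume (1) and (2), and let $d,m,T\ge1$. With probability at least $1-\delta$, DF-TSLB satisfies, for all $i\in[m]$,*
$$R^i(T)\le13\,\Lambda^i\,(\alpha_T+\beta_T)\sqrt{dT\log_2(T+1)}.$$

**Remark 2** For $T\ge2$ we have $\log_2(T+1)\le2\log_2T\le2(\log_2T)^2$. Since $13\sqrt2/\log2<27$, Theorem 2 implies the source paper's bound
$$R^i(T)\le44\,\Lambda^i(\alpha_T+\beta_T)\log(T)\sqrt{dT}.$$
The right side of that bound vanishes at $T=1$, so it must be read with $T\ge2$.

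## 5 ORIGINAL PROOF VS. NEW PROOF

The proofs are in Appendices A and B. Here we explain which parts of the original argument for Theorem 2 are no longer needed.

**Concentration.** The original proof bounds $\hat\theta_t^i-\theta_*^i$ and $\tilde\theta_t^i-\hat\theta_t^i$ in all rounds at once. It cites Lemma 1 of Abeille & Lazaric (2017), which rests on a self-normalized martingale inequality and a separate tail bound for the sample. However, the scores involve only $\tilde\theta_t^i$, so we bound $\tilde\theta_t^i-\theta_*^i$ directly. The integral behind the first cited ingredient then does the work of both.

We also do not need accuracy in every round. The candidate set is rebuilt each time, so an inaccurate round costs at most $2B$ and discards no arm permanently. About $\sqrt T$ such rounds are affordable, and this lets one calculation cover all dimensions.

**Elimination.** The induction over objectives remains. We carry it out once, for arbitrary scores, and use it in both theorems.

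**Summation.** The original proof partitions the rounds by stage, applies Lemma 3 of Chu et al. (2011) to each part, and recombines the parts. We use the stage only within a round: in case (ii), the threshold of the preceding stage is less than twice the width of the played arm. What remains is a single sum of widths. Dropping the partition also saves the factor $\sqrt{\log T}$.

## 6 CONCLUSION AND FUTURE WORK

The regret bound for DF-TSLB follows from one induction, one Gaussian integral and one telescoping sum. Like the original proof, ours treats the sampling purely as an error, since exploration is forced by case (ii). It would be interesting to obtain comparable guarantees for a lexicographic algorithm that explores through sampling alone.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

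S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under double-blind review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6), 2021.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

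S. Park, H. Ann, and M. Oh. Thompson sampling for multi-objective linear contextual bandit. *NeurIPS*, 2025.

P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2), 2010.

C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14), 2018.

W. Wu, J. Yang, and C. Shen. Stochastic linear contextual bandits with diverse contexts. arXiv:2003.02681, 2020.

B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. *AAAI*, 2024.

B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025.

B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. *AAAI*, 2026a. arXiv:2511.05802.

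B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

## A PROOF OF THEOREM 1

The first lemma is deterministic and applies to both models.

**Lemma 1** *Assume (2). Suppose that $x^*\in\mathcal A$ and that $|f^i-\mu^i|\le\varepsilon$ on $\mathcal A$ for every $i$. Then $\mathrm{LAE}(\mathcal A,f,\varepsilon)$ contains $x^*$, and each of its arms $x$ satisfies $\Delta^i(x)\le4\Lambda^i\varepsilon$ for every $i$.*

**Proof:** We show by induction that $x^*\in\mathcal A^i$ and $\max_{j\le i}\Delta^j\le4\Lambda^i\varepsilon$ on $\mathcal A^i$. This suffices because $\mathcal A^m\subseteq\mathcal A^i$. The case $i=0$ is trivial.

Assume the claim for $i-1$. For every $z\in\mathcal A^{i-1}$, (2) gives
$$f^i(z)-f^i(x^*)\le-\Delta^i(z)+2\varepsilon\le4\lambda\Lambda^{i-1}\varepsilon+2\varepsilon=(4\Lambda^i-2)\varepsilon,$$
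so $x^*\in\mathcal A^i$. For $x\in\mathcal A^i$, taking $z=x^*$ in (3) gives
$$\Delta^i(x)\le f^i(x^*)-f^i(x)+2\varepsilon\le4\Lambda^i\varepsilon.$$
The earlier gaps of $x$ are at most $4\Lambda^{i-1}\varepsilon\le4\Lambda^i\varepsilon$. □

We turn to Theorem 1. A standard normal variable $Z$, with density $\phi$, satisfies
$$\Pr\{|Z|>z\}=2\int_0^\infty\phi(z+u)\,du\le e^{-z^2/2}\qquad(z\ge0).$$
Apply this to each posterior and take a union bound. With probability at least $1-\delta$, we have $|\hat\theta^i_{t,a}-\mu^i(a)|\le c_t(a)$ for all $t,a,i$. Work on this event and assume (2). Since $c_t(a)\le c_t(a_t)$ on $\mathcal A_t$, Lemma 1 applies to rounds $1,2,\dots$ in turn.

Suppose that an arm $a$ with $\Delta^i(a)>0$ is played $n\ge2$ times, and let $t$ be the round of its second-to-last pull. Then $a_t=a$ and $N_{t,a}=n-2$. The arm survives round $t$, because it is played again. Lemma 1 therefore gives
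$$\Delta^i(a)^2\le\big(4\Lambda^ic_t(a)\big)^2=\frac{32(\Lambda^i)^2\sigma^2\log(mKT/\delta)}{\sigma^2/\sigma_0^2+n-2}.$$
Hence
$$n\le\frac{32(\Lambda^i)^2\sigma^2\log(mKT/\delta)}{\Delta^i(a)^2}+\kappa,$$
which also holds when $n\le1$. Multiplying by $\Delta^i(a)$ and summing over the arms with positive gap proves Theorem 1. □

## B PROOF OF THEOREM 2

We first bound the error of a single sample.

**Lemma 2** *For each fixed $t\in[T]$ and $i\in[m]$,*
$$\Pr\big\{\|\tilde\theta_t^i-\theta_*^i\|_{V_t}>\gamma_t\big\}\le q:=\frac{\delta}{2m}\sqrt{\frac{\ell}{T}}.$$

**Proof:** Drop the index $i$, and write $V=V_t$ and $\tilde\theta_t=\hat\theta_t+\alpha_tV^{-1/2}Z$, where $Z\sim\mathcal N(0,I)$ is independent of the earlier rounds. Note that $\ell>1$, and put $b=\sqrt{\ell-1}/\alpha_t$. Since $y^d\ge dy$ for $y\ge2$, we have $\alpha_t^2\ge R^2d\log(8mT/\delta)\ge R^2\ell$. Thus $bR\le1$.

Collect all the noise in one vector,
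$$\xi=b\sum_{\tau<t}\eta_\tau x_\tau+\sqrt{\ell-1}\,V^{1/2}Z,\qquad\text{so that}\qquad V(\tilde\theta_t-\theta_*)=\xi/b-\theta_*.$$
Because $\|\theta_*\|_{V^{-1}}\le B\le\alpha_t$, the event in the lemma implies
$$\|\xi\|_{V^{-1}}^2>b^2\beta_t^2=2d\ell(\ell-1).\tag{4}$$

Fix $v\in\mathbb R^d$. Take conditional expectations over $Z,\eta_{t-1},\dots,\eta_1$ in this order, using (1) and $bR\le1$. This gives
$$\mathrm E\exp\Big(\langle v,\xi\rangle-\frac{\ell-1}2\|v\|_V^2-\frac12\sum_{\tau<t}\langle v,x_\tau\rangle^2\Big)\le1.$$
The sum in the exponent equals $\|v\|_V^2-\|v\|^2$, so
$$\mathrm E\exp\Big(\langle v,\xi\rangle-\frac\ell2\|v\|_V^2\Big)\le e^{-\|v\|^2/2}.$$
Integrate both sides over $v\in\mathbb R^d$, using Tonelli's theorem and completing the square. The factors $(2\pi)^{d/2}$ cancel, leaving
$$\mathrm E\left[\det(\ell V)^{-1/2}\exp\Big(\frac{\|\xi\|^2_{V^{-1}}}{2\ell}\Big)\right]\le1.$$
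Now $\det(\ell V)\le(\ell T)^d$ and $e^{1-\ell}=e\delta/(8dmT)\le\delta/(2mT)$. By Markov's inequality, (4) has probability at most
$$\big(\sqrt{\ell T}\,e^{1-\ell}\big)^d\le q^d.$$
Since $\min\{1,q^d\}\le q$, the lemma follows. □

Call round $t$ *accurate* if $\|\tilde\theta_t^i-\theta_*^i\|_{V_t}\le\gamma_t$ for all $i\in[m]$. Let $w_t=\|x_t\|_{V_t^{-1}}\le1$ be the width of the played arm.

**Lemma 3** *In an accurate round, $\Delta_t^i(x_t)\le4\Lambda^i\gamma_t\,(2w_t+1/\sqrt T)$ for all $i\in[m]$.*

**Proof:** Each call to LAE has tolerance $\gamma_tC$, where $C$ bounds all widths in its input set. On that set, Cauchy–Schwarz gives $|f^i-\mu^i|\le\gamma_tC$. Starting from $x_t^*\in\mathcal A_t$, Lemma 1 therefore applies to the calls of the round in turn.

The played arm belongs to the output of the last call. That call has $C=1/\sqrt T$ if the round ends in case (i), and $C=2^{-(s-1)}<2w_t$ if it ends in case (ii) at a stage $s\ge2$. Either way, Lemma 1 gives the claim.

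If there is no call, the round ends in case (ii) with $s=1$. Then $w_t>1/2$, and $\Delta_t^i(x_t)\le2B\le4\gamma_tw_t$. □

It remains to sum over the rounds. Let $N$ be the number of inaccurate rounds. Lemma 2 gives $\mathrm EN\le mTq=\delta\sqrt{\ell T}/2$. By Markov's inequality, $N\le\sqrt{\ell T}/2$ with probability at least $1-\delta$. On this event, the regret of the inaccurate rounds in any objective is at most
$$2BN\le B\sqrt{\ell T}\le\gamma_T\sqrt T.\tag{5}$$

Next, $\det V_{t+1}=(1+w_t^2)\det V_t$, and $u\le\log_2(1+u)$ on $[0,1]$ by concavity. Hence
$$\sum_{t=1}^Tw_t^2\le\sum_{t=1}^T\log_2\frac{\det V_{t+1}}{\det V_t}=\log_2\det V_{T+1}\le d\log_2(T+1).\tag{6}$$

Combine (5) with Lemma 3 and $\gamma_t\le\gamma_T$, and then apply Cauchy–Schwarz and (6). On the same event, for all $i\in[m]$,
$$\begin{aligned}
R^i(T)&\le\gamma_T\sqrt T+4\Lambda^i\gamma_T\Big(2\sum_{t=1}^Tw_t+\sqrt T\Big)\\
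&\le\Lambda^i\gamma_T\Big(5\sqrt T+8\sqrt{dT\log_2(T+1)}\Big)\\
&\le13\,\Lambda^i\gamma_T\sqrt{dT\log_2(T+1)}.
\end{aligned}$$
This proves Theorem 2. □

## C TWO COUNTEREXAMPLES

Neither example is used in the proofs above.

**The additive term in Theorem 1.** Take $m=1$, $K=2$, $T=3$, $\delta=1/10$ and standard normal priors, and break ties in favor of arm 1. The event $0<\mu^1(1)<\mu^1(2)$ has probability $1/8$. The first two rounds play arms 1 and 2.

Condition on this event and let $\sigma\to0$. With probability tending to one, arm 1 has the larger posterior mean in round 2. It then survives that round and is played in round 3, so the regret is $2\Delta^1(1)$. The bound with coefficient $1$ in place of $\kappa$ tends to $\Delta^1(1)$. For small $\sigma$, that bound therefore fails with probability greater than $\delta$.

**The confidence lemma in dimension one.** Lemma 4 of the source paper asserts, in particular, that $\|\hat\theta_t^i-\theta_*^i\|_{V_t}\le\alpha_t$ with probability at least $1-\delta$. Take $d=m=R=B=1$, $T=3$, $\theta_*^1=0$, $\mathcal A_t=[-1,1]$ and standard normal noise. Case (ii) permits $x_1=x_2=1$, and then
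$$\|\hat\theta_3^1-\theta_*^1\|_{V_3}=|\eta_1^1+\eta_2^1|/\sqrt3.$$
This is the absolute value of a $\mathcal N(0,2/3)$ variable. As $\delta\to0$, it exceeds $\alpha_3=1+\sqrt{\log(144/\delta)}$ with probability $\delta^{3/4+o(1)}$, which is eventually larger than $\delta$. Our Lemma 2 is unaffected, because it never bounds the estimation error by $\alpha_t$ alone.
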